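# Best Arm Identification with Drifting Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence best arm identification when arms are ranked under a target distribution of contexts that is never sampled, so that selection bias must be removed with a parametric weight model and known target moments. Previous guarantees for this problem require the bias to stay fixed. We let its parameter move by up to $\eta$ per round and determine how small a gap can still be resolved. We assume bounded rewards, weights that are bounded away from zero and infinity and $\beta$-Hölder in the parameter with $\beta>1$, and moments that identify the parameter at a linear rate. One algorithm, which does not know $\eta$, attains the sample complexity of classical successive elimination, up to a model-dependent constant, for gaps down to order $\eta^{\min(2,\beta/3)}$ if the drift ignores the data and $\eta^{\min(1,\beta/3)}$ if it may react to them. A logarithmic factor appears at $\beta=6$ and $\beta=3$ respectively. Over this class of models, no policy with polynomial sample complexity improves these exponents. In every curved, exactly identified model with $\beta>2$, the two kinds of drift can hide gaps of order $\eta^2$ and $\eta$ from any number of samples. Finally, for raking under drift that ignores the data, knowing the target moments up to degree $q$ raises the optimal exponent to $q+1$.

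## Introduction

In a bandit with post-action contexts, the learner chooses an arm $a$ and then sees a context $x$ and a reward with mean $R(a,x)$. Often the contexts come from a biased stream, such as the visitors to a website, while the decision concerns a target population $P_T$. The task is then to solve

$$\max_{a\in\mathcal A}\ \mu_a,\qquad \mu_a:=\mathbb E_{X\sim P_T}[R(a,X)],\tag{1}$$

without any draw from $P_T$. Cheshire and Clémençon (2026) introduced this problem in the fixed-confidence regime. As in survey calibration (Deville and Särndal 1992), their learner knows some moments of $P_T$, and the importance weight belongs to a parametric family $g(\alpha,\cdot)$. Their algorithm eliminates arms while narrowing down the true parameter.

This presupposes that there is one true parameter. But a stream whose composition nobody controls has little reason to be stable. Traffic changes with the hour and the season, and today's visitors influence who arrives tomorrow. Pooling the observations does not average this away, because a mixture of sources from the model usually lies outside it. We therefore ask whether known moments can correct a bias that keeps moving, and at what cost.

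Suppose the parameter moves by at most $\eta$ per round. A sliding window tracks it to accuracy $\eta^{1/3}$, which suggests that smaller gaps are out of reach. We show that much smaller gaps can be resolved, with the number of samples usual for an unbiased bandit. Under the boundedness, smoothness and identification conditions of Assumptions 1 and 2, the smallest such gap has the following order.

| Weight model | Drift fixed in advance | Drift reacting to the data |
|---|---|---|
| Smooth | $\eta^2$ for $\beta>6$ | $\eta$ for $\beta>3$ |
| Rough | $\eta^{\beta/3}$ for $1<\beta<6$ | $\eta^{\beta/3}$ for $1<\beta<3$ |

The first row is sharp up to constants in every curved, exactly identified model, even with unlimited data. The second is sharp up to logarithms in the worst case over models, for policies of polynomial cost. For raking under drift fixed in advance, we also show how to pass the $\eta^2$ barrier: each further degree of known moments adds one to the exponent.

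The algorithm never tracks the parameter. We write the unknown weight exactly as a series of expectations of bounded statistics of a few other contexts. The first terms use only immediate neighbours in time, over which the bias barely moves. The later terms use longer windows but are uniformly small.

### Related Works

Debiasing from known moments was analysed off-line by Bertail et al. (2021) and sequentially by Cheshire and Clémençon (2026), in both cases for a fixed source. Abouei et al. (2026) treat unknown post-action context distributions that are also fixed in time. Russac et al. (2021) and Qin and Russo (2023) allow varying contexts, but use a known target distribution together with finitely many subpopulations or linear rewards. Zierahn et al. (2026) allow adversarial shifts common to all arms. Here the target is unknown, the reward function is arbitrary, and drift can change the ranking of the arms in the observed stream.

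The rate $\eta^{1/3}$ is familiar from learning under drifting distributions (Barve and Long 1997). It is also known that time averages can be estimated better than the paths behind them. The closest works in this respect are Jacod and Rosenbaum (2013) and Li, Liu, and Xiu (2019) on volatility, and Mies (2023) on locally stationary series. They prove limit theorems for bias-corrected local estimates under regularity conditions on the path. Squared increments of a nuisance function also govern variance estimation in regression (Wang et al. 2008). Our estimation bound is non-asymptotic and holds for every path. To our knowledge, the limits in the table, their transitions at $\beta=6$ and $\beta=3$, and the effect of additional moments are new.

Several tools are borrowed. We use the higher-order jackknife (Schucany, Gray, and Owen 1971; Jiao and Han 2020), which Dhaene and Jochmans (2015) apply to incidental parameters and Li, Liu, and Xiu (2019) apply across window lengths. We telescope it as in Rhee and Glynn (2015). The resulting series is a signed analogue, for calibration weights, of the expansion of Hölder functions by Holtz, Nazarov, and Peres (2011). The lower bounds use local mixtures (Chesher 1984), posterior matching (Shayevitz and Feder 2011), and priors with matching moments (Lepski, Nemirovski, and Spokoiny 1999).

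The next section sets up the model. We then introduce the measure of complexity and the algorithm, state the main results, and discuss what remains open. All proofs are in the Appendix.

## Background and Preliminaries

We write $|\cdot|$ for the Euclidean norm and for cardinality. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on the known quantities $d,L,\Theta,B,\beta,\gamma$ defined below.

**Contextual bandit model.** There are $K=|\mathcal A|\ge2$ arms and a measurable context space $\mathcal X$. In round $t$ the learner chooses $a_t$ and observes a context $x_t$ and a reward $Y_t\in[0,1]$. Given the past and $(a_t,x_t)$, the reward is drawn from a fixed unknown kernel with mean $R(a_t,x_t)$. We suppose that (1) has a unique solution $a^*$ and set $\Delta_a=\mu_{a^*}-\mu_a$.

**Drifting biased contexts.** The learner knows a bounded open set $\Theta\subset\mathbb R^d$ and a weight function $g$. Put

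$$P_\alpha(dx):=P_T(dx)/g(\alpha,x).$$

Let $\mathcal F_{t-1}$ contain everything determined before $x_t$ is drawn, including what is hidden from the learner. Given $\mathcal F_{t-1}$, the context $x_t$ has law $P_{\alpha_t}$, where $\alpha_t$ is unobserved and $\mathcal F_{t-1}$-measurable. We call such drift *reactive*. It is *exogenous* in the special case where the whole path $(\alpha_t)$ is $\mathcal F_0$-measurable.

**Assumption 1.** *The function $g:\mathbb R^d\times\mathcal X\to[1/B,B]$ is measurable. For some $\beta>1$ and $k:=\lceil\beta\rceil-1$, its partial derivatives in $\alpha$ up to order $k$ are bounded by $B$, and those of order $k$ are $(\beta-k)$-Hölder with constant $B$.*

**Auxiliary macro-information.** The learner knows a function $m:\mathcal X\to[-1,1]^L$ and the vector $M=\mathbb E_{P_T}[m(X)]$. For a probability measure $Q$, let

$$\psi_Q(\alpha):=\mathbb E_Q[g(\alpha,X)m(X)]-M.$$

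Fix $\gamma>0$. Call $\alpha\in\Theta$ *admissible* if $P_\alpha$ is a probability measure and $|\psi_{P_\alpha}(\alpha')|\ge\gamma|\alpha'-\alpha|$ for all $\alpha'\in\Theta$. Note that $\psi_{P_\alpha}(\alpha)=0$.

**Assumption 2.** *Every $\alpha_t$ is admissible.*

**Remark 1.** (ON THE ASSUMPTIONS) *Only the values of $g$ on $\Theta$ affect the data, and a model that is smooth and positive near the closure of $\Theta$, uniformly in $x$, extends to $\mathbb R^d$ by a cutoff. The main example is raking: $g(\alpha,x)=e^{\alpha\cdot m(x)}$ on a convex $\Theta$, with $m_1\equiv1$ and $\mathbb E_{P_T}[mm^\top]\succ0$. It satisfies Assumption 1 for every $\beta$. Since $\psi_{P_\alpha}$ is the gradient of a strongly convex function, every $\alpha\in\Theta$ for which $P_\alpha$ has mass one is admissible, for a suitable $\gamma$. Our conditions on $g$ are stronger than those of Cheshire and Clémençon (2026), who allow weak identification.*

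**Class of problems.** Let $\mathcal B_1(\eta)$ be the set of problems satisfying both assumptions with $|\alpha_{t+1}-\alpha_t|\le\eta$ for all $t$. Let $\mathcal B_2(\eta)\subset\mathcal B_1(\eta)$ consist of those with exogenous drift. The case $\eta=0$ is that of a fixed source.

**Policies and fixed confidence regime.** A policy chooses arms, stops at a time $\tau$ and returns an arm $\hat a$. Given $\delta\in(0,1)$, we want $\hat a=a^*$ and a bound on $\tau$, both with probability at least $1-\delta$.

**Toy example.** Take raking on $\mathcal X=\{-1,1\}^2$, with $m(x)=(1,x^{(1)},x^{(2)})$ and $P_T$ uniform. Under every source the two attributes are independent. Suppose that in each round a fair coin sets both of their means to $\sigma$ or both to $-\sigma$. The contexts are then i.i.d. with law $(1+\sigma^2x^{(1)}x^{(2)})/4$. This looks exactly like an unbiased stream from another target with the same known moments. Movement of size $\sigma$ has created an ambiguity of size $\sigma^2$.

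## Problem Complexity and Algorithm

### Capturing the cost of drift

For $p\in\{1,2\}$, define the *resolution*

$$\rho_p(\eta):=\sum_{j\ge0}2^{-j\beta/2}\min\{1,(2^{3j/2}\eta)^p\}.$$

The first factor will be the size of a correction computed on about $2^j$ contexts. The second is its relative sensitivity to drift. Splitting the sum at $2^j=\eta^{-2/3}$ gives, for $0<\eta\le1/2$,

$$\rho_p(\eta)\asymp\begin{cases}\eta^p,&\beta>3p,\\ \eta^p\log(1/\eta),&\beta=3p,\\ \eta^{\beta/3},&\beta<3p.\end{cases}$$

**Performance of windowed calibration.** Calibrating on a window of $W$ rounds incurs noise $W^{-1/2}$ and lag $W\eta$, which balance at $\eta^{1/3}$. Heuristically, averaging over many windows cancels the first-order errors and leaves $W^{-1}+W^2\eta^2$, which is at best of order $\eta^{2/3}$. Reaching $\eta^2$ calls for windows of constant length. The difficulty is to remove the small-sample bias of such windows.

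### The JADE algorithm

JADE stands for JAckknife Debiasing and Elimination. It starts from calibration weights that are defined and smooth for every distribution, including the empirical distributions of very small samples.

**Lemma 1.** *From the known quantities one can construct $F_x(Q)\in[1/B,B]$, for all $x\in\mathcal X$ and all probability measures $Q$, with the following properties.*

*(i) $F_x(P_\alpha)=g(\alpha,x)$ for every admissible $\alpha$.*

*(ii) For every $Q$ there are a map $Z:\mathcal X\to[-B,B]^N$ with $N\le C$, and polynomials $\Pi_x$ of degree at most $k$ with coefficients bounded by $C$, such that for all $x$ and $Q'$,*

$$|F_x(Q')-\Pi_x(u)|\le C|u|^\beta,\qquad u:=\textstyle\int Z\,d(Q'-Q).$$

For a list $\mathbf x$ of at least $r$ contexts, let $V_r(x;\mathbf x)$ be the average of $F_x(Q_S)$ over all sublists $S$ of size $r$, where $Q_S$ is the empirical distribution of $S$. Let $\lambda_0,\dots,\lambda_{k-1}$ solve the Vandermonde system $\sum_i\lambda_i2^{-il}=\mathbf 1\{l=0\}$ for $0\le l<k$. Set

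$$U_j:=\sum_{i=0}^{k-1}\lambda_iV_{2^{i+j}},\qquad D_0:=U_0,\qquad D_j:=U_j-U_{j-1}\ \ (j\ge1),\qquad W_j:=2^{j+k}.$$

Both $U_j$ and $D_j$ can be evaluated on any list of at least $W_j-1$ contexts.

**Lemma 2.** *For all arguments, $|D_j|\le b_j:=C2^{-j\beta/2}$. For every $Q$ and $x$, with $X_1,X_2,\dots$ i.i.d. from $Q$,*

$$\sum_{j\ge0}\mathbb E\,D_j(x;X_1,\dots,X_{W_j-1})=F_x(Q).$$

A *batch* consists of $n=W_J$ consecutive pulls of one arm $a$, which we number $1,\dots,n$. For each $j\le J$, cut the batch into blocks of length $W_j$, and let $I_j(t)$ be the block containing $t$. The estimate is

$$\hat\mu_a:=\frac1n\sum_{t=1}^nw_tY_t,\qquad w_t:=\sum_{j=0}^JD_j\big(x_t;(x_s)_{s\in I_j(t)\setminus\{t\}}\big).\tag{2}$$

We insert it into successive elimination (Even-Dar, Mannor, and Mansour 2006). Below, $C_0$ is the constant of Theorem 1.

> **Algorithm 1: JADE**
>
> Initialise $A=\mathcal A$ and $\ell=1$. While $|A|>1$:
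>
> 1. Set $\varepsilon_\ell=2^{-\ell}$ and $\delta_\ell=\delta/(2K\ell^2)$.
> 2. Let $n_\ell$ be the least $W_J$ with $C_0\sqrt{\log(2/\delta_\ell)/W_J}\le\varepsilon_\ell/2$.
> 3. For each $a\in A$, run a batch of length $n_\ell$ and compute (2).
> 4. Remove every $a$ with $\hat\mu_a<\max_{b\in A}\hat\mu_b-2\varepsilon_\ell$, and increase $\ell$ by one.
>
> Return the remaining arm.

The algorithm uses neither $\eta$ nor the type of drift.

**Computational feasibility of JADE.** Each $V_r$ is an average of bounded terms. With probability $1-\delta$, all those in a batch can be approximated within $1/n$ using $O(n^2\log(n/\delta))$ random sublists each. Evaluating $F_x$ requires iterating a bounded number of contractions. The running time is thus polynomial in $n$ for a fixed model.

## Main Theoretical Results

Our first result bounds the error along any path, with no limit on individual steps.

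**Theorem 1.** *Let Assumptions 1 and 2 hold. Take $p=1$ for reactive drift or $p=2$ for exogenous drift. For a batch of length $n$ on arm $a$, put*

$$\eta_p:=\Big(\frac1n\sum_{t<n}|\alpha_{t+1}-\alpha_t|^p\Big)^{1/p}.$$

*There is a constant $C_0$ such that, conditionally on the past of the batch, with probability at least $1-\delta$,*

$$|\hat\mu_a-\mu_a|\le C_0\sqrt{\frac{\log(2/\delta)}n}+C_0\,\rho_p(\eta_p).$$

For $\beta>6$, exogenous drift thus costs its quadratic variation divided by $n$, and reactive drift costs its total variation divided by $n$. The rate $n^{-1/2}$ then survives $O(\sqrt n)$ arbitrary jumps at unknown times. It also survives exogenous motion at speed $n^{-1/4}$, along a path of length $n^{3/4}$.

**Theorem 2.** *Run JADE on a problem in $\mathcal B_p(\eta)$. With probability at least $1-\delta$, every suboptimal arm with $\Delta_a\ge16C_0\rho_p(\eta)$ is eliminated after at most*

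$$N_a:=\frac C{\Delta_a^2}\log\frac{K\log(e/\Delta_a)}\delta$$

*pulls of that arm. If all suboptimal arms satisfy this condition, then on the same event $\hat a=a^*$ and $\tau\le2\sum_{a\ne a^*}N_a$.*

**Comparison to classic best arm identification.** Up to the constant, this is the guarantee of successive elimination with direct access to $P_T$. A cost of order $\sum_{a\ne a^*}\Delta_a^{-2}\log(1/\delta)$ already arises for Bernoulli arms without contexts (Mannor and Tsitsiklis 2004).

Theorem 2 also bears on the question of Cheshire and Clémençon (2026) about cumulative regret. Given a horizon $n$, take $\delta=1/n$ and keep playing the surviving arm. The expectation of $\sum_{t\le n}\Delta_{a_t}$ is then at most $1+\sum_{a\ne a^*}\Delta_aN_a+16C_0n\rho_p(\eta)$. Under our assumptions, regret is therefore logarithmic for a fixed source.

**Lower bounds.** Write $s=1/g$ for the selection function. Call the model *exactly identified* if $L=d$ and $m_1\equiv1$. Call it *curved at* $P_T$ if there is a $C^2$ curve $\zeta\mapsto\alpha(\zeta)$ of admissible parameters, defined near $0$, such that in $L^1(P_T)$,

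$$\ddot s:=\partial_\zeta^2s(\alpha(\zeta),\cdot)\big|_{\zeta=0}\ \notin\ \operatorname{span}\{\partial_{\alpha_i}s(\alpha(0),\cdot):i\le d\}.\tag{3}$$

For raking, move an admissible $\alpha$ in a direction $v$ and adjust its first coordinate to keep mass one. Then (3) holds whenever $(v\cdot m)^2\notin\operatorname{span}(m)$, as in the toy example. Models in which $1/g$ is affine in $\alpha$ are not curved.

**Theorem 3.** *Consider an exactly identified model that satisfies Assumption 1 with $\beta>2$ and is curved at $P_T$. There is $c>0$, depending on the model and $P_T$, such that for $p\in\{1,2\}$ and all small $\eta$ there are two two-armed problems, sharing $g,m,M$ and satisfying Assumption 2 with constant $\gamma/2$, for which:*

- *the first has target $P_T$ and lies in $\mathcal B_p(\eta)$, and the second has no drift;*
- *their best arms differ, and both gaps are at least $c\eta^p$;*
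- *under every policy, the entire sequence of observations has the same law in both.*

No policy is correct with probability above $1/2$ on both problems, however long it runs. No test can even detect that the first one drifts.

The remaining exponent, $\beta/3$, is a barrier of sample size.

**Theorem 4.** *For every $\beta>1$ there are $B,c>0$ with the following property. For every $\eta>0$ and integer $1\le N\le1/\eta$, there is a model with $d=L=3$, $\Theta=(-1/2,1/2)^3$ and $\gamma=1/4$, and there are two two-armed problems in $\mathcal B_2(\eta)$ with the same $M$, different best arms, and gap $c(\eta/N^2)^{\beta/3}$. If a policy returns the best arm within $n$ rounds with probability at least $3/4$ on both, then $n\ge2^N-3$.*

With $N=\lceil\log^2(1/\eta)\rceil$, a gap smaller than $\eta^{\beta/3}$ by only a polylogarithmic factor requires superpolynomially many samples. Since $\mathcal B_2(\eta)\subset\mathcal B_1(\eta)$, this applies to both kinds of drift. Cheshire and Clémençon (2026) ask whether smoothness of the weights is needed. Under drift, it determines the exponent.

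**The value of additional moments.** Theorem 3 concerns models with as many moments as parameters. Further moments are redundant for identifying a fixed bias, but they change the resolution under drift.

**Theorem 5.** *Fix $q\ge1$ and let $g(\alpha,x)=e^{\alpha\cdot\varphi(x)}$ on $\Theta$, where $\varphi:\mathcal X\to[-1,1]^d$ and $\varphi_1\equiv1$. Suppose that $m$ begins with $\varphi$, that its entries span all products of at most $q$ entries of $\varphi$, and that $\mathbb E_{P_T}[mm^\top]\succeq\lambda I$ for a known $\lambda>0$. Let the drift be exogenous, with steps at most $\eta\le1$.*

*(i) For every $\epsilon\in(0,1)$ there is a policy, independent of $\eta$, with the following guarantee. If all gaps are at least $C\eta^{q+1-\epsilon}$, then with probability at least $1-\delta$ it returns $a^*$ and $\tau\le2\sum_{a\ne a^*}N_a$. Here all constants depend on $m,\Theta,\lambda,q,\epsilon$.*

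*(ii) There is such a model, with $d=2$ and $L=q+1$, in which for all small $\eta$ two problems with the same $M$ generate identical observation laws, yet have different best arms and gaps at least $c_q\eta^{q+1}$, where $c_q>0$.*

## Conclusion and Perspectives

Known moments can correct a moving selection bias much more accurately than a sliding window can track it. For smooth, curved, exactly identified models, the limit is the squared speed of exogenous drift and the speed itself of reactive drift. Above that limit, best arm identification keeps its classical cost.

Several questions remain. Our constants come from a finite net and may be exponential in $d$ and $L$, and we have not studied numerical performance. There is a logarithmic gap for rough models and a factor $\eta^{-\epsilon}$ in Theorem 5. We also do not know how much additional moments help against reactive drift.

## Appendix

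### Proof of Lemma 1

We solve the moment equation in finitely many local charts and glue the solutions smoothly. Write $\nabla\psi_Q$ for the Jacobian.

*Construction.* The maps $\psi_Q$ and $\nabla\psi_Q$ are bounded and uniformly continuous, uniformly in $Q$. Choose $r_0\in(0,1]$ so that $\nabla\psi_Q$ varies by at most $\gamma/4$ in operator norm over distances up to $r_0$. Put $e_0=\min\{1/16,\gamma r_0/8\}$. For $\theta\in\Theta$ and a $d\times L$ matrix $A$ with $\|A\|\le1/\gamma$, define

$$e_{\theta,A}(Q)=|\psi_Q(\theta)|^2+\|I-A\nabla\psi_Q(\theta)\|_F^2.$$

If $\alpha$ is admissible, then, as $\Theta$ is open, $\nabla\psi_{P_\alpha}(\alpha)$ has a left inverse $A$ of norm at most $1/\gamma$. Hence $e_{\alpha,A}(P_\alpha)=0$. Take a finite net of pairs $(\theta_i,A_i)$ and write $e_i=e_{\theta_i,A_i}$. If the net is fine enough, then $\min_ie_i(P_\alpha)\le e_0^2$ for every admissible $\alpha$, whatever the target.

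Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,e_0^2]$ and to $0$ on $[4e_0^2,\infty)$. For $|h|\le r_0$, put

$$\Phi_{i,Q}(h)=\chi(e_i(Q)/4)\,\big(h-A_i\psi_Q(\theta_i+h)\big).$$

If the prefactor is nonzero, then $e_i(Q)<16e_0^2$. This gives $|\Phi_{i,Q}(0)|\le r_0/2$ and $\|\nabla\Phi_{i,Q}\|\le1/4+1/4$. So $\Phi_{i,Q}$ is always a $1/2$-contraction of the ball. Let $h_i(Q)$ be its fixed point, and define

$$\omega_i=\chi(e_i)\prod_{l<i}(1-\chi(e_l)),\qquad\hat\alpha(Q)=\sum_i\omega_i(Q)\big(\theta_i+h_i(Q)\big),\qquad F_x(Q)=g(\hat\alpha(Q),x).$$

For empirical $Q$ this is measurable in the sample, since each $h_i$ is a limit of iterates.

*Property (i).* For $Q=P_\alpha$, some $\chi(e_i)$ equals $1$, so $\sum_i\omega_i=1$. If $\omega_i>0$, then $e_i<4e_0^2$. The prefactor of $\Phi_{i,Q}$ is then $1$, and admissibility gives $|\alpha-\theta_i|\le2e_0/\gamma\le r_0$. Thus $\alpha-\theta_i$ is the fixed point, and $\hat\alpha(Q)=\alpha$.

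*Property (ii).* Fix $Q$ and write $h_i=h_i(Q)$. Let $Z$ list all products of an entry of $m$ with a partial derivative of $g$ of order $0,\dots,k$, taken at one of the points $\theta_i$ or $\theta_i+h_i$.

Then $e_i(Q')$ is a quadratic polynomial in $u$. The coefficients of the order-$k$ Taylor polynomial of $\psi_{Q'}$ at $\theta_i+h_i$ are affine in $u$. Therefore

$$\Phi_{i,Q'}(h_i+y)=h_i+G_i(u,y)+O(|y|^\beta),$$

where $G_i$ is smooth, $G_i(0,0)=0$ and $\|\nabla_yG_i(0,0)\|\le1/2$. Its derivatives of each fixed order are bounded on bounded sets, uniformly in $Q$.

Let $y'=h_i(Q')-h_i$. The contraction property gives $|y'|\le2|G_i(u,0)|\le C|u|$. For $|u|\le c$, the map $G_i(u,\cdot)$ is a $3/4$-contraction of a fixed small ball containing $y'$. By the implicit function theorem, its fixed point $y_i(u)$ is smooth, with derivatives up to order $k+1$ bounded by $C$. Subtracting the two fixed-point equations gives

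$$|y'-y_i(u)|\le\tfrac34|y'-y_i(u)|+C|u|^\beta.$$

Hence $\hat\alpha(Q')=H(u)+O(|u|^\beta)$, where $H$ has derivatives up to order $k+1$ bounded by $C$. Take for $\Pi_x$ the order-$k$ Taylor polynomial of $u\mapsto g(H(u),x)$ at $0$. This proves (ii) for $|u|\le c$. For $|u|>c$ it holds after enlarging $C$, because $u$, $F_x$ and $\Pi_x(u)$ are bounded. ∎

Taking $Q'=Q$ shows that $\Pi_x(0)=F_x(Q)$. Consequently,

$$|F_x(Q')-F_x(Q)|\le C|u|\le C\|Q'-Q\|_{TV}.\tag{4}$$

### Proof of Lemma 2

Fix a list of $n$ contexts and apply Lemma 1(ii) at its empirical distribution $Q$. For a uniformly random sublist $S$ of size $r$, we have $u=r^{-1}\sum_{t\in S}(Z(x_t)-\int Z\,dQ)$. Hoeffding's inequality holds for sampling without replacement (Hoeffding 1963, Section 6), so each coordinate satisfies $\mathbb P(|u_i|>y)\le2e^{-ry^2/(2B^2)}$. Hence $\mathbb E|u|^\beta\le Cr^{-\beta/2}$.

Expand a monomial of degree $1\le l\le k$ in $u$ as $r^{-l}$ times a sum over $l$-tuples of indices. A tuple with $b$ distinct indices lies in $S$ with probability $(r)_b/(n)_b$, where $(r)_b$ is the falling factorial. Since $1\le b\le l$, the quantity $(r)_b/r^l$ is a polynomial in $1/r$ of degree less than $l$. Thus there is a polynomial $\pi$ of degree less than $k$, depending on $x$ and the list, such that

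$$V_r=\pi(1/r)+O(r^{-\beta/2})\qquad\text{for all }1\le r\le n.$$

By the choice of the $\lambda_i$, we get $U_j=\pi(0)+O(2^{-j\beta/2})$. On the same list, $U_{j-1}$ has the same leading term $\pi(0)$. This bounds $D_j$ for $j\ge1$, and $D_0$ is bounded because $F_x$ is.

Under i.i.d. sampling from any $Q$, we have $\mathbb EV_r=\mathbb EF_x(Q_r)$, where $Q_r$ is the empirical distribution of $r$ draws. This does not depend on the length of the list, so the series telescopes. Its $J$-th partial sum is $\sum_i\lambda_i\mathbb EF_x(Q_{2^{i+J}})$, which tends to $F_x(Q)$ by the first inequality in (4). ∎

### Symmetric statistics under drift

Fix an arm, and let $\nu_\alpha$ be the law of $z=(x,Y)$ under source $P_\alpha$. Consider a block of rounds $1,\dots,W$. All expectations in this subsection are conditional on the past of the block.

Write $\nu=\nu_{\alpha_1}$ and $d\nu_{\alpha_t}/d\nu=1+u_t$. Then $u_t(z)=g(\alpha_1,x)/g(\alpha_t,x)-1$ is centred under $\nu$, and $\|u_t\|_\infty\le C|\alpha_t-\alpha_1|$.

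Let $f$ be a symmetric function of $W$ observations with $|f|\le1$. Define symmetric multilinear forms by

$$\Lambda_l(h_1,\dots,h_l)=\int f\prod_{i\le l}h_i(z_i)\,d\nu^{\otimes W}.$$

Suppose $h_1,\dots,h_W$ are centred under $\nu$ and $v:=W\max_i\|h_i\|_\infty^2\le C$. Then for every fixed integer $q\ge0$,

$$\int f\prod_{i=1}^W(1+h_i(z_i))\,d\nu^{\otimes W}=\sum_{|S|\le q}\Lambda_{|S|}\big((h_i)_{i\in S}\big)+O\big(v^{(q+1)/2}\big).\tag{5}$$

Indeed, the products $\prod_{i\in S}h_i(z_i)$ are orthogonal. The omitted part of the expansion therefore has squared $L^2$ norm at most $\sum_{l>q}v^l/l!\le v^{q+1}e^v$.

**Lemma 3.** *Let $\bar f(\alpha)=\int f\,d\nu_\alpha^{\otimes W}$, and put*

$$\xi=f(z_1,\dots,z_W)-\frac1W\sum_{t=1}^W\bar f(\alpha_t),\qquad\kappa=\min\Big\{1,\sqrt W\max_t|\alpha_t-\alpha_1|\Big\}.$$

*Then $|\mathbb E\xi|\le C\,\mathbb E\kappa$ for reactive drift, and $|\mathbb E\xi|\le C\kappa^2$ for exogenous drift.*

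*Proof.* Suppose first that the drift is exogenous, so that the observations are independent. We may assume $\kappa<1$, since $|\xi|\le2$. By (5) with $q=1$,

$$\mathbb Ef=\Lambda_0+\sum_t\Lambda_1(u_t)+O(\kappa^2),\qquad\bar f(\alpha_t)=\Lambda_0+W\Lambda_1(u_t)+O(\kappa^2).$$

Average the second identity over $t$ and subtract. The linear terms cancel.

Now let the drift be reactive. If $f'$ is symmetric in $r$ variables with $|f'|\le1$, and $h$ is centred, then Cauchy–Schwarz gives

$$\Big|\int f'h(z_1)\,d\nu^{\otimes r}\Big|=\frac1r\Big|\int f'\sum_{i\le r}h(z_i)\,d\nu^{\otimes r}\Big|\le\frac{\|h\|_\infty}{\sqrt r}.$$

Let $\Gamma_t=\int f(z_1,\dots,z_t,\cdot)\,d\nu^{\otimes(W-t)}$, so that $\Gamma_0=\bar f(\alpha_1)$ and $\Gamma_W=f$. Applying the last inequality to $f(z_1,\dots,z_{t-1},\cdot)$ and $u_t$ yields

$$\big|\mathbb E[\Gamma_t-\Gamma_{t-1}\mid\mathcal F_{t-1}]\big|\le\frac{C|\alpha_t-\alpha_1|}{\sqrt{W-t+1}}.$$

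Let $t^*$ be the largest $t\le W$ such that $|\alpha_i-\alpha_1|\le W^{-1/2}$ for all $i\le t$. The event $\{t\le t^*\}$ belongs to $\mathcal F_{t-1}$, and on it $|\alpha_t-\alpha_1|\le\kappa/\sqrt W$. Since $\sum_t(W-t+1)^{-1/2}\le2\sqrt W$, summing gives $|\mathbb E[\Gamma_{t^*}-\Gamma_0]|\le C\,\mathbb E\kappa$.

If $t^*<W$ then $\kappa=1$, so $|\Gamma_W-\Gamma_{t^*}|\le2\kappa$. Finally, $|\bar f(\alpha_t)-\bar f(\alpha_1)|\le C\kappa$. This follows from (5) with $q=0$ when $\kappa<1$, and is trivial otherwise. Adding the three bounds proves the claim. ∎

### Proof of Theorem 1

Define the symmetric kernel

$$f_j(z_1,\dots,z_{W_j})=\frac1{W_j}\sum_tY_tD_j\big(x_t;(x_s)_{s\ne t}\big),\qquad|f_j|\le b_j.$$

By Lemmas 1(i) and 2, for every admissible $\alpha$,

$$\sum_{j\ge0}\bar f_j(\alpha)=\int R(a,x)g(\alpha,x)P_\alpha(dx)=\mu_a.$$

Average this identity over $\alpha_1,\dots,\alpha_n$ and subtract it from (2). Let $\xi_{j,I}$ and $\kappa_I$ be the quantities of Lemma 3 for the kernel $f_j$ and a block $I$ of level $j$. We obtain

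$$\hat\mu_a-\mu_a=\sum_{j\le J}\frac{W_j}n\sum_I\xi_{j,I}-\frac1n\sum_t\sum_{j>J}\bar f_j(\alpha_t).$$

The last term is $O(n^{-\beta/2})$.

Fix $j$ and a sign. By Lemma 3, the variables $\pm\xi_{j,I}-Cb_j\kappa_I^p$ have nonpositive mean given the past of their block. They are bounded by a constant multiple of $b_j$ and are determined at the end of the block. Apply Azuma's inequality with failure probability $\delta2^{-j-2}$. With probability at least $1-\delta$, simultaneously for all $j$,

$$\Big|\frac{W_j}n\sum_I\xi_{j,I}\Big|\le Cb_j\sqrt{\frac{W_j\log(2^{j+2}/\delta)}n}+Cb_j\frac{W_j}n\sum_I\kappa_I^p.$$

Since $\beta>1$, the first terms sum to at most $C\sqrt{\log(2/\delta)/n}$. By Hölder's inequality,

$$\kappa_I^p\le\min\Big\{1,\ W_j^{3p/2-1}\sum_{t,t+1\in I}|\alpha_{t+1}-\alpha_t|^p\Big\}.$$

Thus $(W_j/n)\sum_I\kappa_I^p\le\min\{1,(W_j^{3/2}\eta_p)^p\}$, and the second terms sum to at most $C\rho_p(\eta_p)$. ∎

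### Proof of Theorem 2

We have $\sum_\ell K\delta_\ell\le\delta$. By Theorem 1, with probability at least $1-\delta$, every estimate in every stage $\ell$ has error at most $\varepsilon_\ell/2+C_0\rho_p(\eta)$. We work on this event.

Take a suboptimal arm with $\Delta_a\ge16C_0\rho_p(\eta)$, and let $\ell_a$ be the first stage with $4\varepsilon_\ell<\Delta_a$. Then $\varepsilon_{\ell_a}\ge\Delta_a/8\ge2C_0\rho_p(\eta)$. In each stage $\ell\le\ell_a$, all errors are therefore at most $\varepsilon_\ell$. So $a^*$ survives these stages, and $a$ is removed by the end of stage $\ell_a$. It has been pulled at most $\sum_{\ell\le\ell_a}n_\ell\le N_a$ times. The surviving arm is pulled as often as the last arm removed, which gives the bound on $\tau$. ∎

### Proof of Theorem 3

For small $\sigma>0$, let

$$\bar s(x)=\frac1{2\sigma}\int_{-\sigma}^\sigma s(\alpha(\zeta),x)\,d\zeta,\qquad\bar P=\bar s\,P_T.$$

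Since $\beta>2$, uniformly in $x$,

$$\bar s=s(\alpha(0),\cdot)+\frac{\sigma^2}6\ddot s+o(\sigma^2).\tag{6}$$

*Step 1: drift that produces i.i.d. contexts from $\bar P$.* We take $\alpha_t=\alpha(\zeta_t)$. For $p=2$, draw the $\zeta_t$ in advance, independently and uniformly on $[-\sigma,\sigma]$. The steps are $O(\sigma)$.

For $p=1$, draw only $\zeta_1$ uniformly. Let $\Psi_x$ be the distribution function of the posterior density $s(\alpha(\zeta),x)/(2\sigma\bar s(x))$ on $[-\sigma,\sigma]$, and set

$$\zeta_{t+1}=-\sigma+2\sigma\Psi_{x_t}(\zeta_t).$$

Suppose $\zeta_t$ is uniform and independent of $x_1,\dots,x_{t-1}$. Then $x_t$ has law $\bar P$ and is independent of these contexts. Given $x_1,\dots,x_t$, the variable $\zeta_t$ has the continuous distribution function $\Psi_{x_t}$. So $\zeta_{t+1}$ is uniform and independent of $x_1,\dots,x_t$. By induction the contexts are i.i.d. from $\bar P$.

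The posterior density is $1+O(\sigma)$ times the uniform density, so $|\zeta_{t+1}-\zeta_t|=O(\sigma^2)$. In both cases, the steps of $\alpha_t$ are at most $\eta$ if $\sigma^2=c\eta^p$ with $c$ small.

*Step 2: $\bar P$ is also a fixed source.* The function $\psi_{\bar P}-\psi_{P_{\alpha(0)}}$ and its Jacobian are uniformly $O(\sigma^2)$. Since $L=d$, the matrix $\nabla\psi_{P_{\alpha(0)}}(\alpha(0))$ has an inverse $A$ with $\|A\|\le1/\gamma$. For small $\sigma$, we have $\|\nabla\psi_{\bar P}-A^{-1}\|\le\gamma/2$ on a fixed ball in $\Theta$ around $\alpha(0)$.

On this ball, $\alpha\mapsto\alpha-A\psi_{\bar P}(\alpha)$ is a $1/2$-contraction that moves the centre by $O(\sigma^2)$. Hence $\psi_{\bar P}$ has a zero $\alpha'=\alpha(0)+O(\sigma^2)$. Moreover, $|\psi_{\bar P}(\alpha)|\ge\frac\gamma2|\alpha-\alpha'|$ on $\Theta$. Inside the ball this follows from the Jacobian bound. Outside, it follows from $|\psi_{\bar P}(\alpha)|\ge\gamma|\alpha-\alpha(0)|-O(\sigma^2)$.

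Put $P_T'=g(\alpha',\cdot)\bar P$. It has moments $M$, and mass one because $m_1\equiv1$. For this target, $\alpha'$ is admissible with constant $\gamma/2$, and its source is $\bar P$.

*Step 3: the targets differ.* Since $dP_T'/dP_T-1=g(\alpha',\cdot)(\bar s-s(\alpha',\cdot))$, equation (6) gives

$$2\|P_T'-P_T\|_{TV}\ge\frac1B\Big\|\frac{\sigma^2}6\ddot s-(\alpha'-\alpha(0))\cdot\nabla_\alpha s(\alpha(0),\cdot)\Big\|_{L^1(P_T)}-o(\sigma^2).$$

By (3), $\ddot s$ is at positive distance from the finite-dimensional span. The right side is therefore at least $c\sigma^2$.

Choose a set $E$ with $P_T'(E)-P_T(E)=\|P_T'-P_T\|_{TV}$. Let arm 1 pay $\mathbf 1_E(x)$ and arm 2 pay $(P_T(E)+P_T'(E))/2$. The best arms differ, and both gaps equal $\|P_T'-P_T\|_{TV}/2\ge c\eta^p$. The two problems have the same rewards and the same law of contexts, which is unaffected by the actions. ∎

### Proof of Theorem 4

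The parameter will move along one of two interlocking lattices. The best arm depends on which lattice is used, and the two are hard to tell apart.

*The model.* Set $h=(\eta/N^2)^{1/3}/30$, $H=Nh\le1/30$ and $W=\lceil H/\eta\rceil$. Then

$$WH^2\le H^3/\eta+H^2\le31N/27000,\qquad\text{so}\qquad16eWH^2\le N/8.\tag{7}$$

Contexts are pairs $(l,e')\in\{0,1,2,3\}\times\{-1,1\}$. Fix a smooth $\phi:\mathbb R\to[-1,1]$ equal to the sign function outside $(-1,1)$. On $\Theta$, define

$$g(\alpha,(l,e'))=\frac1{1+e'\alpha_l}\quad(l\ge1),\qquad g(\alpha,(0,e'))=1+e'h^\beta\phi\Big(\sum_{i=1}^3\cos\frac{\pi\alpha_i}h\Big).$$

In this proof, $\alpha_1,\alpha_2,\alpha_3$ denote coordinates. The derivatives of order $j\ge1$ of the last function are $O(h^{\beta-j})$. Those of order $k$ therefore vary over a distance $y$ by at most $Ch^{\beta-k}\min\{1,y/h\}\le Cy^{\beta-k}$. After extension, Assumption 1 holds with $B$ depending only on $\beta$.

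Take $m_i(l,e')=e'\mathbf 1\{l=i\}$ for $i=1,2,3$. The targets $P_T^\pm$ give mass $1/8$ to each context with $l\ge1$, and mass $(1\pm e'h^\beta)/8$ to $(0,e')$. Both have $M=0$. Arm 1 pays $(1+e'\mathbf 1\{l=0\})/2$ and arm 2 pays $1/2$. The best arms differ and the gap is $h^\beta/8$.

Let $\mathcal L_+$ be the set of $\alpha\in[0,H]^3$ with at least two coordinates that are even multiples of $h$. Define $\mathcal L_-$ likewise with odd multiples. On $\mathcal L_\pm$, the factor $\phi$ equals $\pm1$. So for $\alpha\in\mathcal L_\pm$ the source $P_T^\pm/g(\alpha,\cdot)$ is given by the same formula under either sign:

$$S_\alpha(l,e')=(1+e'\alpha_l)/8,\qquad\text{with }\alpha_0:=0.$$

The $i$-th coordinate of $\psi_{S_\alpha}(\alpha')$ is $(\alpha_i-\alpha_i')/(4(1-\alpha_i'^2))$. These parameters are thus admissible with $\gamma=1/4$.

*The paths.* Let $\pi_+$ and $\pi_-$ be the laws of $h$ times a Binomial$(N,1/2)$ variable conditioned to be even and odd respectively. Their moments of order less than $N$ agree, since $\sum_i(-1)^i\binom Nii^r=0$ for $r<N$.

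Under sign $\pm$, draw $\zeta_1,\zeta_2,\dots$ i.i.d. from $\pi_\pm$ in advance, and start at $(\zeta_1,\zeta_2,\zeta_3)$. In phase $i$, which lasts $W$ rounds, the coordinate congruent to $i$ modulo 3 moves linearly from $\zeta_i$ to $\zeta_{i+3}$ while the others rest. The path stays in $\mathcal L_\pm$ and its steps are at most $H/W\le\eta$.

*Indistinguishability.* Change the law of one $\zeta_i$ from $\pi_+$ to $\pi_-$, holding the other variables fixed. This affects at most $4W$ rounds. Relative to the product law with $\zeta_i=0$, their likelihood is $\prod_t(1+\zeta_iu_t(x_t))$, where the $u_t$ are centred and bounded by $2$.

Expand this product and integrate against $\pi_+-\pi_-$. Terms of degree less than $N$ vanish, and the remaining terms are orthogonal. By (7), the difference of the two mixture densities has squared $L^2$ norm at most

$$\sum_{r\ge N}\binom{4W}r(2H)^{2r}\le\sum_{r\ge N}\Big(\frac{16eWH^2}r\Big)^r\le\sum_{r\ge N}8^{-r}\le4^{-N}.$$

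One change therefore costs at most $2^{-N-1}$ in total variation. The first $n$ rounds involve at most $n+3$ of the $\zeta_i$. Changing them one at a time shows that the two laws of $(x_1,\dots,x_n)$ are within $(n+3)2^{-N-1}$.

The rewards are the same functions of the contexts in both problems, so this bound also holds for the observations of any policy. Success with probability $3/4$ on both problems requires distance at least $1/2$. Hence $n+3\ge2^N$. ∎

### Proof of Theorem 5

*Part (i).* Fix $\beta>2$ so large that $(q+1)/(1+3(q+1)/\beta)\ge q+1-\epsilon$. Apply Lemmas 1 and 2 to the enlarged raking model $e^{\theta\cdot m(x)}$, on a ball of $\mathbb R^L$ containing the unit neighbourhood of $\Theta\times\{0\}$. By Remark 1, each of its parameters that gives a source of mass one is admissible.

We use a single block length $W=W_j$, and replace the weights in (2) by $w_t=U_j(x_t;(x_s)_{s\in I_j(t)\setminus\{t\}})$. Let $f$ be the average of $w_tY_t$ over one block. It is symmetric and bounded by $C$. Assume for now that $W^{3/2}\eta\le c$, and put $\sigma=W\eta$.

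*Mixtures are close to the enlarged model.* Let $Q$ be any mixture of the sources in a block. Its density with respect to $P_T$ is $e^{-\alpha_1\cdot\varphi}\int e^{-\zeta\cdot\varphi}\pi(d\zeta)$, where $\pi$ is a probability measure on $\{|\zeta|\le\sigma\}$.

The derivatives of order $l$ of $y\mapsto\log\int e^{-\zeta\cdot y}\pi(d\zeta)$ are, up to sign, cumulants of a tilted law, and so are $O(\sigma^l)$. Taylor expansion to order $q$ and the assumption on $m$ give

$$dQ/dP_T=\exp\big(-\theta\cdot m+O(\sigma^{q+1})\big),\qquad\theta=(\alpha_1,0)+O(\sigma).$$

Changing $\theta_1$ by $O(\sigma^{q+1})$ makes $\theta$ admissible. So $Q$ is within $O(\sigma^{q+1})$ in total variation of an admissible source of the enlarged model. By (4) and Lemma 1(i),

$$\int R(a,x)F_x(Q)\,Q(dx)=\mu_a+O(\sigma^{q+1}).$$

By Lemma 2, the mean of $f$ under i.i.d. contexts from $Q$ is therefore $\mu_a+O(W^{-\beta/2}+\sigma^{q+1})$.

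*From mixtures to the actual block.* Put $b=W^{-\beta/2}+(W^{3/2}\eta)^{q+1}$. In the notation of (5), let $\mathcal U$ be the convex hull of $u_1=0,u_2,\dots,u_W$. For $u\in\mathcal U$ and $y\in[0,1]$, the law $(1+yu)\nu$ is such a mixture. Hence (5) gives

$$\sum_{l\le q}y^l\binom Wl\Lambda_l(u,\dots,u)=\mu_a+O(b).$$

The coefficients of a polynomial of degree at most $q$ are bounded by a constant times its supremum on $[0,1]$. Thus $\Lambda_0=\mu_a+O(b)$, and $\binom Wl\Lambda_l(u,\dots,u)=O(b)$ for $1\le l\le q$. Now use the polarization identity

$$l!\,\Lambda_l(h_1,\dots,h_l)=\sum_{A\subset\{1,\dots,l\}}(-1)^{l-|A|}\Lambda_l(h_A,\dots,h_A),\qquad h_A=\sum_{i\in A}h_i.$$

If all $h_i\in\mathcal U$, then $h_A\in|A|\,\mathcal U$, so $\binom Wl\Lambda_l(h_1,\dots,h_l)=O(b)$. Applying (5) to $u_1,\dots,u_W$ now shows that $|\mathbb Ef-\mu_a|\le Cb$.

*Concentration and elimination.* Since $U_j=\sum_{i\le j}D_i$, the statistic $f$ is the sum over $i\le j$ of the average of $f_i$ over all subsets of size $W_i$ of the block. Changing one observation changes $f$ by at most $\sum_i2b_iW_i/W\le C/W$, because $\beta>2$. By McDiarmid's inequality, a batch of length $n$ has error at most $C\sqrt{\log(2/\delta)/n}+Cb$ with probability at least $1-\delta$.

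In stage $\ell$ of JADE, take the least $W=W_j$ above $C_1\varepsilon_\ell^{-2/\beta}$, and let $n_\ell$ be the least multiple of $W$ above $C_1\varepsilon_\ell^{-2}\log(2/\delta_\ell)$. For large $C_1$, with probability at least $1-\delta_\ell$, the error is at most

$$\varepsilon_\ell/2+C\big(\varepsilon_\ell^{-3/\beta}\eta\big)^{q+1}.$$

If $\varepsilon_\ell\ge C'\eta^{q+1-\epsilon}$ with $C'$ large, then $W^{3/2}\eta\le c$ and this bound is at most $\varepsilon_\ell$. The proof of Theorem 2 now applies.

*Part (ii).* Let $\mathcal X=\{0,\frac1{q+1},\dots,1\}$, $\varphi(x)=(1,x)$, $m(x)=(1,x,\dots,x^q)$ and $\Theta=(-1,1)^2$. Let $P_T$ be uniform. Put

$$S(x)=\sum_{i=0}^{q+1}e^{-i\sigma x},\qquad H(x)=\sum_{i=0}^{q+1}h_ie^{-i\sigma x}.$$

The conditions $\mathbb E_{P_T}[mH/S]=0$ are $q+1$ homogeneous linear equations in $q+2$ unknowns. They have a solution with $\max_i|h_i|=1/2$. Then $P_T'=(1+H/S)P_T$ is a probability measure with the same moments. It satisfies $P_T'\ge P_T/2$, so both targets satisfy the moment matrix condition with $\lambda$ depending only on $q$.

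In the identity $S\,P_T'=(S+H)P_T$, the left side is a positive combination of exponential tilts of $P_T'$. The right side is a positive combination of exponential tilts of $P_T$. After normalisation, one distribution is thus a mixture of sources for either target, with parameters of size $O(\sigma)$. Draw these parameters independently in advance. With $\sigma=c\eta$, the steps are at most $\eta$ and the two context streams have the same law.

Finally, $H$ is a polynomial of degree at most $q+1$ in $e^{-\sigma x}$, evaluated at $q+2$ points separated by at least $c\sigma$. Lagrange interpolation gives

$$\tfrac12=\max_i|h_i|\le C\sigma^{-(q+1)}\max_x|H(x)|.$$

Hence $\|P_T'-P_T\|_{TV}\ge c\sigma^{q+1}$. Choosing the rewards as in Step 3 of the proof of Theorem 3 completes the proof. ∎
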